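# Dynamic Anomalography Without Stability Assumptions: Convergence, Limit Subspaces, and the Exact Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic anomalies in a backbone network can be located in real time by a recursive tracker, due to Mardani, Mateos, and Giannakis, that splits link counts into a low-rank part and a compressed sparse part. Its convergence guarantee presumes independent data, bounded iterates, a uniformly positive definite Hessian, and unique Lasso solutions. This paper reaches the same conclusion for the same recursion, together with a rate, assuming only that the data are bounded and mixing. The Hessian assumption is shown to fail with probability one, so the earlier guarantee never applies. Unless the tracker learns nothing, its iterates diverge. Their dominant subspaces approach stationary points of a rank-constrained robust criterion, provided the sampling patterns identify those subspaces. When the limit is a nondegenerate minimizer, the gradient has exact order $(\log t)^{-3/2}$, with or without missing data. For complete data the lower bound needs no nondegeneracy, and an open question on nuclear-norm optimality is answered in the negative.

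**Index Terms:** Traffic anomalies, subspace tracking, online matrix factorization, stochastic approximation, convergence rate.

## I. Introduction

Link loads in a backbone network superimpose many origin-to-destination flows. Nominal traffic is close to low rank, while failures and attacks affect few flows at a time. The tracker of [10] exploits both properties. For each new measurement it solves one Lasso problem and then refines a subspace matrix $P[t]$ by recursive least squares (RLS).

The main result of [10], Proposition 3 there, states that the gradient of the batch cost at $P[t]$ vanishes almost surely (a.s.). Its proof follows the analysis of online dictionary learning in [9], and three of its five assumptions concern quantities generated by the algorithm. Related analyses cover online robust PCA [4] and the anomaly-free tracker [11]. The latter also assumes bounded iterates, and obtains nuclear-norm optimality subject to a qualification inequality. Markovian data are treated in [8], and [7] gives rates for general stochastic majorization-minimization. Those rates require a compact parameter set, together with strongly convex surrogates or an added proximal or trust-region safeguard.

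The tracker of [10] has none of these features. Enlarging $P$ never increases its loss, and the penalty opposing this growth has weight $1/t$. The present paper analyzes the recursion as it moves to infinity.

Section III establishes convergence and a rate with no assumption on the iterates, for data that may be dependent and periodic. It also shows that the Hessian, assumed positive definite in [10], tends to zero. Section IV identifies what is learned, determines the growth of $P[t]$, and finds the exact rate at nondegenerate minimizers. This rate is logarithmic, so polynomial rates of the kind in [7] cannot hold for this recursion. Section V concludes, and the lemmas are proved in the Appendix.

Several tools are borrowed:

- the comparison of surrogate and target costs, from [9], [10];
- the reading of RLS tracking as a second-order stochastic gradient method, as in [3];
- telescoping bounds for inverse Gram matrices [6] and for monotone preconditioners [2];
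- the correction term for dependent data, which is standard in stochastic approximation [1], [5].

Divergence in norm with logarithmic convergence in direction is also known for separable logistic regression [13].

*Notation:* A prime denotes transposition. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, $\|\cdot\|_2$ is the operator norm, and $\sigma_k$ is the $k$-th largest singular value. For a signed measure $\nu$, write $\nu\psi:=\int\psi\,d\nu$, and let $|\nu|$ be its variation. Positive constants $c,K$ do not depend on $t$ and may change between occurrences. The relation $a\asymp b$ means $cb\le a\le Kb$; for sequences it is required for all large $t$.

## II. Preliminaries and Problem Statement

The datum at time $t$ is $\xi_t=(\Omega_t,R_t,y_t)$. The binary diagonal matrix $\Omega_t=\mathrm{diag}(\omega_{l,t})$ marks the observed links, $R_t$ is the routing matrix, and $y_t=\Omega_ty_t\in\mathbb R^L$ holds the observed counts. The pair $(\Omega_t,R_t)$ ranges over a finite set $\mathcal M$, as is automatic for binary routing matrices. Data are *complete* if all masks in $\mathcal M$ equal $I$.

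Fix $\lambda,\lambda_1>0$, where $\lambda$ is called $\lambda_*$ in [10]. The batch benchmark is

$$\text{(P1)}\qquad\min_{X,A}\ \frac12\sum_{\tau=1}^t\|\Omega_\tau(y_\tau-x_\tau-R_\tau a_\tau)\|^2+\lambda\|X\|_*+\lambda_1\|A\|_1 .$$

For $P\in\mathbb R^{L\times\rho}$, define

$$g(\xi;P,q,a):=\tfrac12\|\Omega(y-Pq-Ra)\|^2+\tfrac\lambda2\|q\|^2+\lambda_1\|a\|_1,\qquad \ell(\xi;P):=\min_{q,a}g(\xi;P,q,a).$$

With infinite memory, Algorithm 2 of [10] updates the rows $p_l'[t]$ of $P[t]$ as follows:

$$\begin{aligned}
(q[t],a[t])&\in\arg\min_{q,a}g(\xi_t;P[t-1],q,a),\\
H_l[t]&=H_l[t-1]+\omega_{l,t}\,q[t]q'[t],\qquad H_l[0]=\lambda I,\\
s_l[t]&=s_l[t-1]+\omega_{l,t}\,(y_t-R_ta[t])_l\,q[t],\\
p_l[t]&=H_l^{-1}[t]\,s_l[t].
\end{aligned}\tag{1}$$

Ties are broken by any measurable rule. The matrix $P[0]$ is arbitrary; if it is drawn independently of the data, one conditions on it. Two initializations are covered. The *cold start* $s_l[0]=0$ is the one printed in [10], and the *warm start* $s_l[0]=\lambda p_l[0]$ is the usual RLS convention.

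The target cost and its surrogate are

$$C_t(P):=\frac1t\sum_{\tau=1}^t\ell(\xi_\tau;P)+\frac{\lambda}{2t}\|P\|^2,\qquad 
\hat C_t(P):=\frac1t\sum_{\tau=1}^tg(\xi_\tau;P,q[\tau],a[\tau])+\frac{\lambda}{2t}\|P\|^2 .$$

In [10], $\nabla C_t(P[t])\to0$ a.s. is derived from five assumptions: a1) i.i.d. data; a2) bounded data; a3) bounded iterates; a4) $\nabla^2\hat C_t\succeq cI$; and a5) uniqueness of $a[t]$.

Only the following two assumptions are used here. Let $\mathcal F_t:=\sigma(\xi_1,\dots,\xi_t)$ and $\mathbb E_t:=\mathbb E[\cdot|\mathcal F_t]$, and let $\nu_{t,k}$ be the conditional law of $\xi_{t+k}$ given $\mathcal F_t$.

**b1)** There are a law $\mu$, an integer $d\ge1$, and a nonincreasing sequence $\varphi_k$ with $\sum_kk^2\sqrt{\varphi_k}<\infty$, such that $\bar\nu_{t,k}:=d^{-1}\sum_{i=0}^{d-1}\nu_{t,k+i}$ satisfies $\|\bar\nu_{t,k}-\mu\|_{\rm TV}\le\varphi_k$ a.s. for all $t\ge0$ and $k\ge1$.

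**b2)** $\|y_t\|\le B$ for all $t$.

Assumption b2) is a2). Assumption b1) covers i.i.d. data and functions of uniformly ergodic Markov chains. Through $d$, it also covers independent data with periodic laws, such as daily traffic cycles. Both assumptions are in force throughout, and $f(P):=\int\ell(\xi;P)\,d\mu$. Note that $f(P)\le f(0)$, where $f(0)$ is the cost of using no subspace.

**Remark 1 (The cold start has rank one).** Let $z$ be a unit vector whose span contains $q[1]$. Since $q[t]$ lies in the row space of $P[t-1]$, induction on (1) shows that under the cold start all $q[t]$, $s_l[t]$, and $p_l[t]$, $t\geq 1$, are multiples of $z$. In exact arithmetic the printed algorithm therefore coincides, from $t=1$ on, with the recursion for $\rho=1$. This is why the warm start is included.

## III. Convergence of the Tracker

### A. Convergence analysis

**Proposition 1.** *For either start and every $P[0]$, the following hold.*

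*i) Almost surely $\nabla C_t(P[t])\to0$, and $f(P[t])$, $C_t(P[t])$, and $\hat C_t(P[t])$ converge to a common random limit $f_\infty$.*

*ii) One has*
$$\sum_{t\ge1}\frac1t\,\mathbb E\|\nabla C_t(P[t])\|^{4/3}<\infty .$$
*In particular, $\min_{\sqrt t\le\tau\le t}\|\nabla C_\tau(P[\tau])\|=o((\log t)^{-3/4})$ a.s.*

*iii) Almost surely $\nabla^2\hat C_t\to0$. On the event $\{f_\infty<f(0)\}$, also $\|P[t]\|\to\infty$ a.s.*

Part i) removes a3)–a5) and weakens a1). By part iii), a4) is incompatible with a1)–a2), and a3) can hold only if the tracker ends up doing no better than $P=0$.

### B. Proof of Proposition 1

Four lemmas are needed. The first gives regularity on the whole space, without uniqueness of the anomaly estimate.

**Lemma 1.** *All minimizers of $g(\xi;P,\cdot,\cdot)$ share the same $q=q(\xi;P)$ and the same residual $r=r(\xi;P):=\Omega(y-Pq-Ra)$. The vectors $q,r,a$ are bounded, and $q,r$ are Lipschitz in $P$, uniformly in $\xi$ and $P$. Moreover, $\|r\|\le B$ and*

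$$P'r=\lambda q,\qquad\nabla\ell(\xi;P)=-rq',\tag{2}$$
$$\ell(\xi;P+\Delta)\le\ell(\xi;P)-\langle rq',\Delta\rangle+\tfrac12\|\Delta q\|^2,\tag{3}$$
$$\ell(\xi;0)-\ell(\xi;P)\le B\|P\|\|q\|.\tag{4}$$

*If $(\hat q,\hat a)$ is any pair, with residual $\hat r$, then*

$$g(\xi;P,\hat q,\hat a)-\ell(\xi;P)\ge\tfrac12\|\hat r-r\|^2+\tfrac\lambda2\|\hat q-q\|^2.\tag{5}$$

Let $\mathcal J_t$ be the positive definite operator that multiplies row $l$ of an $L\times\rho$ matrix by $H_l^{-1}[t]$. Set $\delta_t:=\sum_l\mathrm{tr}(H_l^{-1}[t-1]-H_l^{-1}[t])\geq 0$. The next lemma holds for every bounded data sequence.

**Lemma 2.** *One has $\sum_t\delta_t\le L\rho/\lambda$ and $\|\mathcal J_t-\mathcal J_{t-1}\|_2\le\delta_t$, as well as*

$$\sum_l\omega_{l,t}\|H_l^{-1}[t-1]q[t]\|^2\le K\delta_t,\qquad\lambda\|P[t]\|^2\le\langle P[t],\mathcal J_t^{-1}P[t]\rangle\le Kt.\tag{6}$$

*For $t\ge2$, and also for $t=1$ under the warm start,*

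$$P[t]=P[t-1]-\mathcal J_t\nabla\ell(\xi_t;P[t-1]),\qquad\|P[t]-P[t-1]\|^2\le B^2\delta_t.\tag{7}$$

The third lemma handles dependence. Call a sequence $\zeta_t$ *negligible* if its series converges and $\sum_{\tau\ge t}\zeta_\tau=O(t^{-1/3})$.

**Lemma 3.** *There are $\mathcal F_t$-measurable signed measures $\Lambda_t$, of total variation at most $K$, such that every adapted sequence of bounded functions $\psi_t$ satisfies*

$$\psi_t(\xi_{t+1})-\mu\psi_t=m_{t+1}+\Lambda_t\psi_t-\Lambda_{t+1}\psi_{t+1}+\Lambda_{t+1}(\psi_{t+1}-\psi_t),\tag{8}$$

*where $\mathbb E_tm_{t+1}=0$ and $|m_{t+1}|\le K\|\psi_t\|_\infty$. Two consequences follow.*

*a) Let $\psi(\xi;P)$ be bounded and uniformly Lipschitz in $P$, with $\mu$-mean $\bar\psi(P)$. Outside an event of probability at most $Kt^{-2}$, both*
$$\frac1t\sum_{\tau\le t}\big[\psi(\xi_\tau;P[\tau-1])-\bar\psi(P[\tau-1])\big]\quad\text{and}\quad\frac1t\sum_{\tau\le t}\psi(\xi_\tau;P[t])-\bar\psi(P[t])$$
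*have magnitude at most $Kt^{-1/3}$. They are thus $O(t^{-1/3})$ a.s. and in $L^2$.*

*b) The left side of (8) is a.s. negligible on the event that $\|\psi_t\|_\infty=O(t^{-1}\log t)$ and $\|\psi_{t+1}-\psi_t\|_\infty=O(t^{-2}\log t)$.*

Define
$$h_t(\xi):=\langle\nabla f(P[t]),\mathcal J_t\nabla\ell(\xi;P[t])\rangle,\qquad\gamma_t:=\mu h_t=\langle\nabla f(P[t]),\mathcal J_t\nabla f(P[t])\rangle,$$
and $\bar q_t:=\sup_\xi\|q(\xi;P[t])\|$. Integrating (3), inserting (7), and replacing $\mathcal J_{t+1}$ with $\mathcal J_t$ gives

$$f(P[t+1])\le f(P[t])-h_t(\xi_{t+1})+\tfrac32B^2\bar q_t^{\,2}\,\delta_{t+1}.\tag{9}$$

**Lemma 4.** *The sequence $f(P[t])$ converges a.s., and $\sum_t\mathbb E\gamma_t<\infty$.*

Denote the limit by $f_\infty$. The proposition now follows in three steps.

*Step 1 (Costs).* Let $S_0$ have rows $s_l'[0]$. Then $P[t]$ minimizes $t\hat C_t(P)-\langle S_0,P\rangle$; call the minimum $v_t$. Evaluating at $P[t-1]$ gives $v_t\le v_{t-1}+\ell(\xi_t;P[t-1])$ for $t\ge2$. Since $\|P[t]\|\le K\sqrt t$, Lemmas 3a) and 4 yield $\limsup\hat C_t(P[t])\le f_\infty$. On the other hand,
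$$\hat C_t(P[t])\ge C_t(P[t])=f(P[t])+\tfrac{\lambda}{2t}\|P[t]\|^2+O(t^{-1/3}).\tag{10}$$
Hence all three costs converge to $f_\infty$, and $\|P[t]\|^2=o(t)$. With $\hat r_{\tau,t}:=\Omega_\tau(y_\tau-P[t]q[\tau]-R_\tau a[\tau])$, inequality (5) then gives

$$\frac1t\sum_{\tau\le t}\Big(\|\hat r_{\tau,t}-r(\xi_\tau;P[t])\|^2+\|q[\tau]-q(\xi_\tau;P[t])\|^2\Big)\to0.\tag{11}$$

*Step 2 (Hessian).* Let $\kappa_t:=\int\|q(\xi;P[t])\|^2d\mu$. By (2), the Cauchy–Schwarz inequality, and (6),
$$\lambda\kappa_t=-\langle\nabla f(P[t]),P[t]\rangle\le\sqrt{Kt\gamma_t}.\tag{12}$$
Therefore $\sum_t\mathbb E\kappa_t^2/t<\infty$. Put $\eta_t:=t^{-1}(\lambda+\sum_{\tau\le t}\|q[\tau]\|^2)$, so that $\|\nabla^2\hat C_t\|_2=\max_l\|H_l[t]\|_2/t\le\eta_t$. Lemma 3a) and Jensen's inequality give
$$\eta_t^2\le\frac2t\sum_{\tau=1}^{t}\kappa_\tau^2+\epsilon_t^2,$$
where $\epsilon_t=O(t^{-1/3})$ a.s. and in $L^2$. Kronecker's lemma shows that $\eta_t\to0$ a.s. Exchanging the order of summation shows that $\sum_t\mathbb E\eta_t^2/t<\infty$.

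*Step 3 (Gradient).* Lemma 3a) and (6) imply
$$\|\nabla C_t(P[t])-\nabla f(P[t])\|=O(t^{-1/3})\quad\text{a.s. and in }L^2.\tag{13}$$
From (11), $\eta_t\to0$, and Lemma 3a), one obtains $\kappa_t\to0$. Since $\|\nabla f(P[t])\|\le B\sqrt{\kappa_t}$, part i) follows. By (4),
$$f(0)-f(P[t])\le B\|P[t]\|\sqrt{\kappa_t},\tag{14}$$
which completes iii). Finally, $\|\nabla f(P[t])\|^2\le t\eta_t\gamma_t$, so Young's inequality gives
$$t^{-1}\|\nabla f(P[t])\|^{4/3}\le\frac{\eta_t^2}{3t}+\frac{2\gamma_t}3 .$$
The right side has summable expectation. Together with (13), this proves ii). ∎

## IV. Limit Subspaces and Rates

A vanishing gradient says little when the iterates diverge, because rescaling alone can make the gradient small. This section gives conclusions that do not depend on the scale of $P[t]$, and then quantifies that scale.

### A. What the tracker learns

For an $L\times k$ matrix $U$, consider the rank-constrained robust criterion
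$$F(U):=\int\min_{w,a}\Big[\tfrac12\|\Omega(y-Uw-Ra)\|^2+\lambda_1\|a\|_1\Big]d\mu,\tag{15}$$
which depends only on the range of $U$. Call $U$ *stationary* if $\int rw'\,d\mu=0$ for some measurable choice of minimizers $w(\xi)$, where $r(\xi)$ is the unique optimal residual. This implies $\nabla F(U)=0$ whenever the gradient exists.

An $L\times k$ matrix $U$ with orthonormal columns, $0\le k\le\rho$, spans a *limit subspace* if, along some sequence of times,
$$P[t]=U_tT_t+P_t^\circ,\qquad U_t\to U,\qquad\sigma_k(T_t)\to\infty,\qquad\sup_t\|P_t^\circ\|<\infty,\tag{16}$$
with $T_t\in\mathbb R^{k\times\rho}$. By the singular value decomposition, every sequence of times has a subsequence of this form.

**Proposition 2.** *Almost surely, the following holds for every limit subspace such that $\Omega U$ has full column rank for all masks in $\mathcal M$: the matrix $U$ is stationary, and $F(U)=f_\infty$. If the minimizer $w(\xi)$ in (15) is unique, then along (16)*
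$$t^{-1}T_tH_l[t]T_t'\to W_l:=\int\omega_l\,ww'\,d\mu.\tag{17}$$

For complete data the rank condition is automatic.

*Proof.* Below, "in mean square" refers to averages over $\tau\le t$, with $t\to\infty$ along (16). Write
$$\Omega_\tau U_tT_tq[\tau]=\big[\Omega_\tau(y_\tau-R_\tau a[\tau])-r(\xi_\tau;P[t])\big]+\big[r(\xi_\tau;P[t])-\hat r_{\tau,t}-\Omega_\tau P_t^\circ q[\tau]\big].$$
The first bracket is bounded. The second vanishes in mean square, by (11) and $\eta_t\to0$. By the rank condition, there are uniformly bounded vectors $w_{\tau,t}$ such that both $T_tq[\tau]-w_{\tau,t}$ and $\hat r_{\tau,t}-\Omega_\tau(y_\tau-Uw_{\tau,t}-R_\tau a[\tau])$ vanish in mean square.

The empirical laws of $(\xi_\tau,w_{\tau,t},a[\tau])$ live on a compact set. Let $\pi$ be any weak limit point. Its first marginal is $\mu$, by Lemma 3a) applied to a countable dense family of continuous functions. Since $\hat C_t(P[t])\to f_\infty$, $\eta_t\to0$, and $\|P[t]\|^2=o(t)$, the bracket in (15) has $\pi$-mean $f_\infty$. Hence $F(U)\le f_\infty$.

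Conversely, for fixed $w$, the vector $q=T_t'(T_tT_t')^{-1}w$ satisfies $q\to0$ and $P[t]q\to Uw$. So $\limsup\ell(\xi;P[t])$ is at most the minimum in (15), and the reverse Fatou lemma gives $f_\infty\le F(U)$. Equality follows, and $(w,a)$ is a minimizer $\pi$-a.s.

The normal equations of (1) read $\sum_{\tau\le t}\hat r_{\tau,t}q'[\tau]=\lambda P[t]-S_0$. Multiply on the right by $T_t'/t$. Because $\|P[t]\|$ and $\|T_t\|$ are $o(\sqrt t)$, the limit is $\int rw'd\pi=0$. The minimizers form a closed convex set, so $\mathbb E_\pi[w|\xi]$ is the required choice. The same passage to the limit, applied to $H_l[t]$, gives (17). ∎

### B. Growth of the iterates for complete data

With complete data all $H_l[t]$ equal one matrix $H[t]$, and its determinant fixes the size of $P[t]$.

**Proposition 3.** *Let the data be complete.*

*i) For every bounded data sequence, $\|P[t]\|^2-2\lambda\log\det H[t]$ has a finite limit. Hence $\|P[t]\|^2\le2\lambda\rho\log t+O(1)$.*

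*ii) Almost surely,*
$$\liminf_{t\to\infty}\,(\log t)^{3/2}\|\nabla C_t(P[t])\|\ge\frac{\lambda\,(f(0)-f_\infty)^2}{B^2(2\lambda\rho)^{3/2}}.$$
*If $\int r(\xi;0)r'(\xi;0)\,d\mu\succ0$, then $f_\infty<f(0)$ whenever $P[1]\ne0$.*

*iii) Under the cold start, a.s. on $\{f_\infty<f(0)\}$, one has $\|P[t]\|^2/\log t\to2\lambda$ and $\|\nabla C_t(P[t])\|=O((\log t)^{-1/2})$.*

*Proof.* Let $x_t:=q'[t]H^{-1}[t-1]q[t]$. For $t\ge2$, (2) and (7) give
$$\|P[t]\|^2-\|P[t-1]\|^2=\frac{2\lambda x_t}{1+x_t}+\|P[t]-P[t-1]\|^2.\tag{18}$$
Meanwhile $\log\det H[t]$ increases by $\log(1+x_t)$. By (6), $0\le\log(1+x_t)-x_t/(1+x_t)\le x_t^2\le K\delta_t$. Summability of $\delta_t$ and $\|H[t]\|_2\le Kt$ prove i).

By (12) and (14),
$$\|\nabla f(P[t])\|\ge\frac{\lambda\kappa_t}{\|P[t]\|}\ge\frac{\lambda(f(0)-f(P[t]))^2}{B^2\|P[t]\|^3}.$$
With i) and (13), this gives the bound in ii).

If $\ell(\xi;P)=\ell(\xi;0)$, then $q=0$ is optimal, so $P'r(\xi;0)=0$. Under the stated moment condition, $f<f(0)$ therefore holds uniformly on the sphere of radius $\|P[1]\|>0$. By (2), $f$ is nonincreasing along rays, and by (18), $\|P[t]\|$ is nondecreasing. Thus $f_\infty<f(0)$.

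For iii), Remark 1 gives $\det H[t]=\lambda^{\rho-1}t\eta_t$. By (14) and i), $\kappa_t\ge c/\log t$ eventually. Lemma 3a) then yields $c/\log t\le\eta_t\le K$, and the limit follows from i). Since $P[t]$ has rank one, $\|q(\xi;P[t])\|=\|P[t]q(\xi;P[t])\|/\|P[t]\|\le K/\|P[t]\|$. This bounds the gradient through (2). ∎

**Remark 2 (Optimality for (P1)).** It is asked in [10] whether encoding the data with the learned subspace yields an optimal solution of (P1) as the window grows. For complete data, fixed $\lambda$, and $\mu(y\ne0)>0$, the answer is negative for every $\rho$: the ratio of the attained cost to the optimal cost diverges a.s.

To see this, take $x_\tau=y_\tau$ and $A=0$, which bounds the optimum by $\lambda B\sqrt{Lt}$. If $f_\infty<f(0)$, then (2), (14), Lemma 3a), and Proposition 3i) show that the attained cost is at least
$$\frac12\sum_{\tau\le t}\|r(\xi_\tau;P[t])\|^2\ge\frac{\lambda^2}{2\|P[t]\|^2}\sum_{\tau\le t}\|q(\xi_\tau;P[t])\|^2\ge\frac{ct}{\log^2t}.$$
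If $f_\infty=f(0)$, which is positive, the attained cost is at least $t(f(0)-o(1))$, because $\kappa_t\to0$.

### C. The exact rate

Missing data are allowed again. Let $U_*\in\mathbb R^{L\times\rho}$ have orthonormal columns. Given $(\Omega,R)\in\mathcal M$, call a set $S$ of flows *separated* if $\Omega U_*w\in\mathrm{range}(\Omega R_S)$ forces $w=0$, where $R_S$ collects the columns indexed by $S$.

Call $U_*$ *regular* if the set $\{j:|(R'r)_j|=\lambda_1\}$ is separated for every $(\Omega,R)\in\mathcal M$ and every $r=\Omega r$ with $\|r\|\le B$, $U_*'r=0$, and $\|R'r\|_\infty\le\lambda_1$. Taking $r=0$ gives the rank condition of Proposition 2.

For $N\succeq0$, consider
$$\min_{w,a}\ \tfrac12\|\Omega(y-Uw-Ra)\|^2+\tfrac12w'Nw+\lambda_1\|a\|_1,\tag{19}$$
and let $\Phi(U,N)$ be the $\mu$-mean of its value.

**Lemma 5.** *Regularity is an open condition. If every mask retains at least $\rho$ links, almost every subspace is regular. If $U_*$ is regular, then for $(U,N)$ near $(U_*,0)$ the solution $w$ and residual $r$ of (19) are unique, bounded, and Lipschitz in $(U,N)$, uniformly in $\xi$. Moreover, $\nabla_U\Phi=-G$, where $G(U,N):=\int rw'd\mu$.*

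A regular $U_*$ is a *nondegenerate minimizer* if all matrices $W_l$ in (17) are positive definite at $U_*$ and, for all small $Z$ with $U_*'Z=0$,
$$F(U_*+Z)-F(U_*)\ge c\|Z\|^2,\qquad\|\nabla F(U_*+Z)\|\ge c\|Z\|.$$
These conditions concern the data law and do not involve the iterates.

**Proposition 4.** *Let $U_*$ be a nondegenerate minimizer, and let $\mathcal E$ be the event that it spans a limit subspace.*

*i) Almost surely on $\mathcal E$, the range of $P[t]$ converges to that of $U_*$, at distance $O(1/\log t)$, and*
$$\sigma_\rho^2(P[t])\asymp\log t,\qquad C_t(P[t])-F(U_*)\asymp\frac1{\log t},\qquad\|\nabla C_t(P[t])\|\asymp\frac1{(\log t)^{3/2}}.$$

*ii) If the data are complete, then a.s. on $\mathcal E$,*
$$\frac{P'[t]P[t]}{\log t}\to2\lambda I,\qquad\big(C_t(P[t])-F(U_*)\big)\log t\to\frac14\,\mathrm{tr}\,W_*,$$
*where $W_*:=\int ww'd\mu$ is evaluated at $U_*$.*

*iii) For i.i.d. data and the warm start, $\Pr(\mathcal E)\to1$ as the range of $P[0]$ tends to that of $U_*$ and $\sigma_\rho(P[0])\to\infty$.*

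By Remark 1, parts i) and ii) describe the cold start upon setting $\rho=1$.

**Remark 3 (The hypotheses can be met).** Let $\mu=(1-p)\mu_0+p\mu_1$, where $\mu_1$ describes arbitrary bounded anomalous or noisy data. Under $\mu_0$, let $y=\Omega U_0w$, with $U_0$ regular, $w$ independent of $\Omega$, $\mathbb Eww'\succ0$, and $\Pr(\Omega=I)>0$.

Near $U_0$, data from $\mu_0$ have small residuals, so $a=0$. Their contribution to $F(U_0+Z)$, where $U_0'Z=0$, is smooth and has a positive definite Hessian at its minimizer $Z=0$. The contribution of $\mu_1$ has a Lipschitz gradient by Lemma 5. For small $p$, the sum is strongly convex near $Z=0$ and has a nondegenerate minimizer within $O(p)$ of $U_0$.

### D. Proof of Proposition 4

*Step 1 (Coordinates).* When $T:=U_*'P$ is invertible, set
$$U:=PT^{-1}=U_*+Z,\qquad Y:=TT',\qquad N:=\lambda Y^{-1},\qquad n:=\mathrm{tr}\,N.$$
Then $U_*'Z=0$. Also set $u:=F(U)-F(U_*)$, $e:=f(P)-F(U_*)$, and $W:=\int ww'd\mu$ at $(U,N)$. The substitution $w=Tq$ and (2) give
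$$f(P)=\Phi(U,N),\qquad\nabla f(P)=-G\,(T^{-1})',\qquad U'G=NW.\tag{20}$$

Let $\mathcal N(\varepsilon):=\{P:\|Z\|^2+n\le\varepsilon\}$. For small $\varepsilon_0$, Lemma 5 and nondegeneracy give, on $\mathcal N(\varepsilon_0)$,
$$W\succeq cI,\quad u\asymp\|Z\|^2\asymp\|G(U,0)\|^2,\quad\|G-G(U,0)\|\le Kn,\quad\sup_\xi\|q\|^2\le Kn,\tag{21}$$
$$e=u+\tfrac12\mathrm{tr}(NW_*)+O(n\|Z\|+n^2)\asymp\|Z\|^2+n.\tag{22}$$
For (22), note that $\Phi(U,N)-\Phi(U,0)$ lies between the values of $\frac12\int w'Nw\,d\mu$ obtained with $w$ taken at $(U,N)$ and at $(U,0)$.

A subscript $t$ will denote evaluation at $P[t]$. With $E_t:=(P[t+1]-P[t])T_t^{-1}$,
$$T_{t+1}=(I+U_*'E_t)T_t,\qquad U_{t+1}=(U_t+E_t)(I+U_*'E_t)^{-1}.\tag{23}$$
By (7) and (21), $\|E_t\|\le Kn_t$. So there is $\varepsilon_1<\varepsilon_0$ such that one step from $\mathcal N(\varepsilon_1)$ lands in $\mathcal N(\varepsilon_0)$. By (22), any step leaving $\mathcal N(\varepsilon_1)$ lands where $e\ge c\varepsilon_1$.

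On $\mathcal E$, the iterates visit $\mathcal N(\varepsilon_1)$ infinitely often, and $e_t\to0$ by Proposition 2. Hence they eventually stay there, and $(Z_t,N_t)\to0$. Steps 2–4 take place on $\mathcal E$.

*Step 2 (Averaging).* Put $\tilde H_l[t]:=T_tH_l[t]T_t'$. By (17), $\tilde H_l[t]/t\to W_l\succ0$. Let $\mathcal A_t$ multiply row $l$ by $t\tilde H_l^{-1}[t]$; it converges to a positive definite operator. By (7), row $l$ of $E_t$ is $r_lw'(\tilde H_l[t]+\omega_{l,t+1}ww')^{-1}$, with $r,w$ evaluated at $(\xi_{t+1};U_t,N_t)$. Therefore
$$E_t=t^{-1}\mathcal A_t(rw')+O(t^{-2}).$$
By (23), $U_t$ and $N_t$ have increments $O(1/t)$. The matrices $\tilde H_l[t]$ have increments $O(1)$, so their inverses have increments $O(t^{-2})$.

Write $\doteq$ for equality up to a negligible sequence. Let $M_t$ be adapted, with $\|M_t\|=O(\log t)$ and increments $O(t^{-1}\log t)$. Apply Lemma 3b) to $\psi_t=t^{-1}\langle M_t,\mathcal A_t(rw')\rangle$, set to zero when $P[t]\notin\mathcal N(\varepsilon_0)$. This gives
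$$\langle M_t,E_t\rangle\doteq t^{-1}\langle M_t,\mathcal A_tG_t\rangle.\tag{24}$$

Now use (23), $F(U_{t+1})=F(U_t+E_t)$, and $f(P[t+1])=\Phi(U_t+E_t,N_t)$. Expanding to first order in $E_t$, with remainders $O(t^{-2})$, and applying (24) yields
$$\begin{aligned}
\log\mathrm{tr}\,Y_{t+1}-\log\mathrm{tr}\,Y_t&\doteq2t^{-1}\langle U_*Y_t/\mathrm{tr}\,Y_t,\ \mathcal A_tG_t\rangle,\\
n_{t+1}^2-n_t^2&\doteq-4t^{-1}n_t\langle U_*N_t,\mathcal A_tG_t\rangle,\\
u_{t+1}-u_t&\doteq-t^{-1}\langle G(U_t,0),\mathcal A_tG_t\rangle,\\
e_{t+1}-e_t&\doteq-t^{-1}\langle G_t,\mathcal A_tG_t\rangle.
\end{aligned}\tag{25}$$

*Step 3 (Rates).* Since $G_t\to0$, the first line of (25) gives $\mathrm{tr}\,Y_t=t^{o(1)}$. Hence $\|P[t]\|=t^{o(1)}$ and $n_t\ge\lambda/\mathrm{tr}\,Y_t=t^{-o(1)}$.

The right side of the second line is $o(n_t^2)/t$. By (21), the right side of the third is at most $(-c_1u_t+K_1n_t^2)/t$, where one may take $0<c_1<1/3$. Consequently $z_t:=u_t-(2K_1/c_1)n_t^2$ eventually satisfies
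$$z_{t+1}\le(1-c_1/t)z_t+\zeta_t$$
with $\zeta_t$ negligible. The sequence $z_t+\sum_{\tau\ge t}\zeta_\tau$ obeys the same inequality with $\zeta_t$ replaced by $O(t^{-4/3})$. Iterating gives $z_t\le O(t^{-c_1})=o(n_t^2)$.

Thus $\|Z_t\|=O(n_t)$, $\|G_t\|=O(n_t)$, and $e_t\asymp n_t$. The last identity in (20) gives $\|G_t\|\ge cn_t$, so $\|G_t\|\asymp e_t$.

Add to $e_t$ the tail sum of the negligible sequence in the last line of (25), and call the result $\tilde e_t$. Since $e_t=t^{-o(1)}$, one has $\tilde e_t/e_t\to1$ and $\tilde e_t-\tilde e_{t+1}\asymp\tilde e_t^2/t$. It follows that $1/\tilde e_{t+1}-1/\tilde e_t\asymp1/t$, and hence
$$e_t\asymp n_t\asymp1/\log t.$$

By (20), $\|\nabla f(P[t])\|\le Kn_t^{3/2}$. In the other direction, testing with a leading eigenvector of $N$ gives
$$\lambda\|U'\nabla f(P)\|^2=\mathrm{tr}(NWNWN)\ge\|N\|_2^3\,\lambda_{\min}^2(W)\ge cn^3.$$
Part i) now follows from (10), (13), and $\sigma_\rho^2(P[t])\asymp1/n_t$.

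*Step 4 (Complete data).* Here $\mathcal A_t$ is right multiplication by a matrix tending to $W_*^{-1}$. By (20), $U_*'G_t=N_tW_t-Z_t'G_t$. Hence $U_*'\mathcal A_tG_t=N_t+o(n_t)$.

Proposition 3i) gives $\|Y_t\|=O(\log t)$, so $U_*'(\mathcal A_tG_t)Y_t=\lambda I+o(1)$. Applying (24) to each entry of $U_*'E_tY_t$ in (23) gives
$$Y_{t+1}-Y_t\doteq t^{-1}(2\lambda I+o(1)).$$
Therefore $Y_t/\log t\to2\lambda I$. All singular values of $T_t$, and hence of $P[t]=U_tT_t$, are asymptotic to $\sqrt{2\lambda\log t}$. Also $N_t\log t\to I/2$. Together with (22), $u_t=O(n_t^2)$, and (10), this proves ii).

*Step 5 (Probability of $\mathcal E$).* The constants in this step do not depend on $P[0]$. Let $\theta$ be the first exit time from $\mathcal N(\varepsilon_1)$. For $t<\theta$, relations (20)–(22) give $\bar q_t^{\,2}\le Ke_t$ and $\|\nabla f(P[t])\|\le Ke_t$. By (9) and $\gamma_t\ge0$,
$$\log e_{t+1}-\log e_t\le-\frac{h_t(\xi_{t+1})-\gamma_t}{e_t}+K\delta_{t+1}.$$
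For i.i.d. data the fraction is a martingale difference. The first bound in (6) gives $h_t^2(\xi_{t+1})\le Ke_t^2\delta_{t+1}$, so the martingale stopped at $\theta$ has variance at most $K$. Exit requires $e_\theta\ge c\varepsilon_1$. Doob's inequality therefore gives $\Pr(\theta<\infty)\le K/\log^2(1/e_0)$ for small $e_0$.

On $\{\theta=\infty\}$, one has $n_t\le K\,\mathrm{tr}(N_tW_t)=K\lambda\kappa_t\to0$. Every limit point of $U_t$ thus spans a limit subspace, and is stationary by Proposition 2. By (21), it equals $U_*$. So $\mathcal E$ occurs, which proves iii). ∎

## V. Concluding Remarks

The infinite-memory anomaly tracker converges under assumptions on the data alone. It does so while its subspace matrix diverges and its Hessian vanishes. The criterion it ends up addressing is the rank-constrained cost (15), and at nondegenerate minimizers its excess cost has exact order $1/\log t$.

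Some questions are not settled here. The exponent $3/4$ in Proposition 1 concerns the best iterate in a window, and may not be optimal for degenerate data laws. Avoidance of saddle points from an arbitrary start is not proved. Forgetting factors below one are not treated.

## Appendix

### A. Proof of Lemma 1

The function $g$ is convex and coercive in $(q,a)$. Expanding its quadratic terms around a minimizer, and using the optimality conditions
$$P'r=\lambda q,\qquad R'r\in\lambda_1\partial\|a\|_1,$$
gives (5). Uniqueness of $(q,r)$ follows. Comparison with $(q,a)=(0,0)$ gives $\|r\|^2+\lambda\|q\|^2+2\lambda_1\|a\|_1\le B^2$.

Next take solutions $(w_i,a_i,r_i)$ of (19) at $(U_i,N_i)$, $i=1,2$, for the same $\xi$. Let $\Delta$ denote the second minus the first. The definition of the residual and the condition $U_i'r_i=N_iw_i$ give
$$\Delta r=-\Omega(U_2\Delta w+\Delta U\,w_1+R\Delta a),\qquad U_2'\Delta r=N_2\Delta w+\Delta N\,w_1-\Delta U'r_1.\tag{26}$$
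Monotonicity of the subdifferential gives $\Delta r'R\Delta a\ge0$. Therefore
$$\|\Delta r\|^2+\Delta w'N_2\Delta w\le r_1'\Delta U\Delta w-w_1'\Delta N\Delta w-\Delta r'\Delta U\,w_1.\tag{27}$$
With $U_i=P_i$ and $N_i=\lambda I$, this proves the global Lipschitz property.

Inequality (3) follows by keeping $(q,a)$ fixed. Applying it from $P$ to $P+\Delta$ and back, and using the Lipschitz property, gives the gradient formula in (2).

Finally, let $(r_0,a_0)$ be optimal at $P=0$. Add the inequalities
$$\tfrac12\|r\|^2\ge\tfrac12\|r_0\|^2+r_0'(r-r_0),\qquad\lambda_1\|a\|_1\ge\lambda_1\|a_0\|_1+r_0'R(a-a_0).$$
The result is $\ell(\xi;P)\ge\ell(\xi;0)-r_0'Pq$, which implies (4). ∎

### B. Proof of Lemma 2

The matrices $H_l^{-1}[t]$ decrease from $\lambda^{-1}I$, which gives the first two claims. Suppose link $l$ is observed at time $t$. Write $H=H_l[t-1]$, $q=q[t]$, and $x=q'H^{-1}q\le B^2/\lambda^2$. By the matrix inversion lemma, this link contributes $\|H^{-1}q\|^2/(1+x)$ to $\delta_t$, and $H_l^{-1}[t]q=H^{-1}q/(1+x)$. This gives the first bound in (6).

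Whenever $s_l[t-1]=H_l[t-1]p_l[t-1]$, recursion (1) gives $H_l[t](p_l[t]-p_l[t-1])=r_l\,q[t]$, with $r=r(\xi_t;P[t-1])$. This proves (7).

Lastly, put $\tilde y_\tau:=\Omega_\tau(y_\tau-R_\tau a[\tau])$, which is bounded by Lemma 1. Then
$$p_l'[t]H_l[t]p_l[t]=\max_p\Big\{2p's_l[0]-\lambda\|p\|^2+\sum_{\tau\le t}\omega_{l,\tau}\big(2\tilde y_{l,\tau}\,p'q[\tau]-(p'q[\tau])^2\big)\Big\}.$$
Maximizing term by term bounds this by $\|s_l[0]\|^2/\lambda+\sum_{\tau\le t}\tilde y_{l,\tau}^2\le Kt$. ∎

### C. Proof of Lemma 3

Define
$$\Lambda_t:=\sum_{k\ge1}(\bar\nu_{t,k}-\mu)+\sum_{i=1}^{d-1}\Big(1-\frac id\Big)\nu_{t,i}.$$
Its total variation is bounded by b1). Since $\mathbb E_t\nu_{t+1,k}=\nu_{t,k+1}$, telescoping gives $\Lambda_t-\mathbb E_t\Lambda_{t+1}=\nu_{t,1}-\mu$. Thus (8) holds with
$$m_{t+1}:=\psi_t(\xi_{t+1})+\Lambda_{t+1}\psi_t-\mu\psi_t-\Lambda_t\psi_t.$$

For the first average in a), take $\psi_\tau=\psi(\cdot;P[\tau])$ and sum (8). By Lemma 2, the terms other than the martingale total at most $K(1+\sum_{\tau\le t}\sqrt{\delta_\tau})\le K\sqrt t$. By Azuma's inequality, the martingale exceeds $t^{2/3}$ in magnitude with probability at most $2\exp(-ct^{1/3})$.

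For the second average, apply the same bound with $P$ fixed. Take a union bound over a $1/t$-net of the ball $\|P\|\le K\sqrt t$. This net has polynomial size, and the ball contains $P[t]$ by (6).

For b), the martingale
$$\sum_tt^{1/3}\,m_{t+1}\,\mathbf 1\{\|\psi_t\|_\infty\le t^{-9/10}\}$$
is bounded in $L^2$, so it converges a.s. On the stated event the indicators eventually equal one. Summation by parts then shows that $m_{t+1}$ is negligible. The remaining terms of (8) have tail sums $O(t^{-1}\log t)$. ∎

### D. Proof of Lemma 4

Let $b_t(\xi):=\|\mathcal J_t\nabla\ell(\xi;P[t])\|$. Lemmas 1 and 2 give $b_t(\xi_{t+1})\le K\sqrt{\delta_{t+1}}$ and $\|b_{t+1}-b_t\|_\infty\le K\sqrt{\delta_{t+1}}$ for $t\ge1$. Hence $b_t(\xi_{t+k})\le K\sum_{i=1}^k\sqrt{\delta_{t+i}}$, and
$$\sum_t\mathbb E\,\nu_{t,k}b_t^2=\mathbb E\sum_tb_t^2(\xi_{t+k})\le Kk^2.\tag{28}$$

The first sum defining $\Lambda_t$ equals $\sum_{k\ge1}k(\bar\nu_{t,k}-\bar\nu_{t,k+1})$. By the Cauchy–Schwarz inequality,
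$$|\bar\nu_{t,k}-\bar\nu_{t,k+1}|\,b_t\le\sqrt{2\varphi_k}\,\big((\bar\nu_{t,k}+\bar\nu_{t,k+1})b_t^2\big)^{1/2}.$$
Minkowski's inequality and (28) therefore yield
$$\Big(\sum_t\mathbb E\,(|\Lambda_t|b_t)^2\Big)^{1/2}\le K+K\sum_kk^2\sqrt{\varphi_k}<\infty.\tag{29}$$

Abbreviate $\nabla f_t:=\nabla f(P[t])$ and $\nabla\ell_t:=\nabla\ell(\xi;P[t])$. Then
$$\begin{aligned}h_{t+1}-h_t={}&\langle\nabla f_{t+1}-\nabla f_t,\mathcal J_{t+1}\nabla\ell_{t+1}\rangle+\langle\nabla f_t,(\mathcal J_{t+1}-\mathcal J_t)\nabla\ell_{t+1}\rangle\\&+\langle\mathcal J_t\nabla f_t,\nabla\ell_{t+1}-\nabla\ell_t\rangle.\end{aligned}$$
Since $\|\mathcal J_t\nabla f_t\|^2\le\gamma_t/\lambda$, it follows that
$$|h_{t+1}-h_t|\le K\big(\sqrt{\delta_{t+1}}\,b_{t+1}+\delta_{t+1}+\sqrt{\delta_{t+1}\gamma_t}\big).$$

Insert (8), with $\psi_t=h_t$, into (9). By Young's inequality, the bounded process $V_t:=f(P[t])-\Lambda_th_t$ satisfies
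$$\mathbb E_tV_{t+1}\le V_t-\tfrac12\gamma_t+K\,\mathbb E_t\big[\delta_{t+1}+(|\Lambda_{t+1}|b_{t+1})^2\big].$$
The last term has summable expectation, by Lemma 2 and (29). Summing gives $\sum_t\mathbb E\gamma_t<\infty$.

An adapted process that is bounded below, and whose conditional increments are bounded above by an a.s. summable nonnegative adapted sequence, converges a.s. [12]. Thus $V_t$ converges. Finally, $|\Lambda_th_t|\le K\sqrt{\gamma_t}\to0$, so $f(P[t])$ converges too. ∎

### E. Proof of Lemma 5

Suppose nonregular matrices converge to $U_*$. Along a subsequence, the violating pair $(\Omega,R)$ and set $S$ are constant, while the corresponding $r$ and unit vector $w$ converge. The limit violates regularity of $U_*$. This proves openness.

For genericity, fix $(\Omega,R)$, a set $S$, and a sign vector $\varsigma$. Let $m:=\mathrm{tr}\,\Omega\ge\rho$ and $j:=\mathrm{rank}(\Omega R_S)$. If $j+\rho\le m$, then $S$ is separated for almost every subspace. Otherwise $j\ge1$, and the solutions $r=\Omega r$ of $R_S'r=\lambda_1\varsigma$ are nonzero and span a space of dimension at most $m-j+1\le\rho$. For almost every subspace, $U_*'$ is injective on that space, so none of these $r$ satisfies $U_*'r=0$. There are finitely many cases.

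Now let $U_*$ be regular and $(U,N)$ be near $(U_*,0)$. Since $\Omega U$ is uniformly injective, (19) has solutions, and comparison with $(w,a)=(0,0)$ bounds all of them uniformly. Take two solutions as in Appendix A, and put $\varepsilon:=\|\Delta U\|+\|\Delta N\|$. By (27),
$$\|\Delta r\|^2\le K\varepsilon(\|\Delta r\|+\|\Delta w\|).\tag{30}$$

In a small enough neighborhood, $S:=\mathrm{supp}(a_1)\cup\mathrm{supp}(a_2)$ is separated. Otherwise there would be a sequence of such pairs, with parameters tending to $(U_*,0)$, sharing one $(\Omega,R)$ and one nonseparated $S$. By (30), $r_1$ and $r_2$ would have a common limit point $r$. It would satisfy $U_*'r=0$, $\|R'r\|_\infty\le\lambda_1$, and $|(R'r)_j|=\lambda_1$ on $S$, contradicting regularity.

There are finitely many separated sets, so $\|\Delta w\|\le K\|\Omega U_*\Delta w+\Omega R\Delta a\|$. The first identity in (26) then gives
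$$\|\Delta w\|\le K\big(\|\Delta r\|+\varepsilon+\|U_2-U_*\|\|\Delta w\|\big).$$
After shrinking the neighborhood, the last term is absorbed on the left. Combining with (30) yields $\|\Delta r\|+\|\Delta w\|\le K\varepsilon$. This proves uniqueness and the Lipschitz property. The gradient formula follows as in Appendix A. ∎
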